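\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\vx}{\vec{x}}
\newcommand{\hS}{\hat{S}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Counting the trees needed for a discovery: a worst-case exponential gap between boosted decision tree methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many trees a boosted decision tree (BDT) method needs in order to reveal $N_s$ signal events among $N_b$ background events. Training uses the exact distributions, with both classes normalized to one. The log-likelihood ratio is assumed to be a constant plus a sum of decision stumps of total absolute weight $A$. Four results are proved.
a) For every fixed tree depth and learning rate there are problems with $A=O(\ln N_b)$, and with optimal significance tending to infinity at fixed $N_s$, on which the standard methods do not exceed one standard deviation until they have used of order $\sqrt{N_b}/N_s$ trees (Adaptive BDT, and Gradient BDT with exponential or squared loss) or $N_b/N_s^2$ trees (Gradient BDT with logistic loss).
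b) Boosting the Kullback--Leibler loss, with a rescaling after each tree, comes within $O(N_sA^2/m)$ of the optimal squared significance after $m$ trees, for all $N_s$ and $N_b$ at once. On the problems in a), $O(\ln N_b)$ trees give half of the optimal squared significance.
c) With rebinning in place of rescaling, the same bound holds when the log-likelihood ratio is an unknown nondecreasing 1-Lipschitz function of the sum of stumps.
d) For large $A$ and $N_b/N_s$, no method that chooses cuts one at a time by a convex criterion improves the worst-case number of cuts in b) by more than a factor $O(\ln(N_b/N_s))$.
\end{abstract}

\maketitle

\section{Introduction}

Searches for rare processes in high energy physics often rely on boosted decision trees (BDTs), in the form of the Adaptive BDT (AdaBDT)~\cite{ada} or the Gradient BDT (GradBDT)~\cite{friedman,xgboost}. These methods minimize a loss function, but they are judged by the significance of the resulting search~\cite{cowan,higgsml}. Xia~\cite{xia} studied the link between the two quantities for weak trees. Treating each new tree as independent of the current score, that paper obtains Gaussian score distributions and finds that the significance rises as the loss falls. Here we drop the independence assumption and ask what the link is worth: how many trees does it take to obtain the significance that is available?

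The answer can depend exponentially on the choice of loss. We give examples in which the standard methods need a power of the background size $N_b$, while another loss needs $O(\ln N_b)$ trees. A few stumps represent the optimal score exactly in the simplest example, and the training uses exact distributions. The failure is therefore due neither to misspecification nor to overtraining. It occurs because the standard losses give very little weight to a rare background in a region that is already rich in signal, although this background determines the significance. We then prove a general guarantee for the other loss, and show that it is nearly the best possible for greedy methods.

The closest work on significance is that of Kot{\l}owski~\cite{kotlowski}, who bounds the shortfall in the squared significance of a single cut in terms of the excess logistic loss, and of Mackey, Bryan and Mo~\cite{mackey}, who increase the significance through a sequence of weighted classification problems. Neither bounds the number of trees. Convergence rates for boosting~\cite{mrs,telgarsky,newton} and recent guarantees for density-ratio trees~\cite{hellinger} are stated in terms of the loss. The slow convergence of AdaBoost on partly separable data~\cite{mrs,telgarsky} is one ingredient of our first example, and a related flatness of the logistic loss is known in noise-contrastive estimation~\cite{nce}. Asymmetric losses have long been recommended at low false-positive rates~\cite{viola,rudin}.

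The ingredients of our algorithm are also known. The loss is that of maximum-entropy and likelihood-ratio estimation~\cite{dudik,nwj}, and Kullback--Leibler rates for boosted density estimation under a weak-learning assumption are given in Ref.~\cite{cranko}. The rescaling step comes from greedy approximation~\cite{petrova}. The use of calibration to handle an unknown monotone function comes from Refs.~\cite{kalai,gollakota}. Our contributions are the lower bounds, the significance guarantee that is uniform in the background size, and the separation that follows from them.

The algorithms and the significance are defined in Sec.~\ref{sec:elements}. Section~\ref{sec:standard} gives the lower bounds for the AdaBDT and the GradBDT. The Kullback--Leibler method is analyzed in Sec.~\ref{sec:KL}, and its significance in Sec.~\ref{sec:sig}. Section~\ref{sec:limit} treats general greedy methods, and Sec.~\ref{sec:summary} is a summary. The longer calculations are in the appendices.

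\section{Basic elements of the problem and of the algorithms}\label{sec:elements}

The vector of variables $\vx$ takes finitely many values, as it does after binning. Signal and background have positive probabilities $S(\vx)$ and $B(\vx)$ on these values, with likelihood ratio $r=S/B$. Averages are written $\langle\cdot\rangle^S$ and $\langle\cdot\rangle^B$. As in Ref.~\cite{xia}, the algorithms are trained on $S$ and $B$ themselves.

A cut compares one variable with a threshold. A stump $h$ equals $+1$ on one side of a cut and $-1$ on the other. Consider
\begin{equation}
f=\sum_h a_h h\:,\qquad \sum_h|a_h|\le A\:.
\end{equation}
A problem is \emph{additive of size $A$} if $\ln r=f+\text{const}$ for some such $f$. It is \emph{monotone of size $A$} if $\ln r=g(f)$, where $g$ is nondecreasing and 1-Lipschitz. The second class contains the first. It is also closed under replacing $S$ by a mixture of $S$ and $B$.

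For expected yields $N_s$ and $N_b$, the significance of a score $y(\vx)$ is given by~\cite{cowan}
\begin{equation}\label{eq:Z}
Z^2(y)=\sum_i 2\left((s_i+b_i)\ln\Big(1+\frac{s_i}{b_i}\Big)-s_i\right)\le\sum_i\frac{s_i^2}{b_i}\:.
\end{equation}
There is one bin for each value of $y$, with expected contents $s_i$ and $b_i$. Merging bins never increases $Z$, by the log-sum inequality. The optimal significance $Z_*$ is thus obtained with one bin for each $\vx$. Since $r\le e^{2A}$ in both classes, $Z_*\ge1$ requires $2A\ge\ln(N_b/N_s^2)$. So $A$ must grow at least like $\ln N_b$, and the question is whether the number of trees is polynomial or exponential in $A$.

The standard methods start from $y_0=0$ and aim to minimize
\begin{equation}
L(y)=\langle\ell(y)\rangle^S+\langle\ell(-y)\rangle^B\:,
\end{equation}
where $\ell(t)$ is $e^{-t}$ (exponential), $\ln(1+e^{-t})$ (logistic) or $\frac12(1-t)^2$ (squared). We put
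\begin{equation}
\theta=1\ \text{ for the logistic loss}\:,\qquad \theta=\tfrac12\ \text{ for the other two}\:.
\end{equation}
For a set $R$ of instances, let $-G(R)$ and $H(R)$ be the first and second derivatives of $L(y+w1_R)$ at $w=0$. The gain from splitting a node $R$ into $P$ and $P'$ is~\cite{xgboost}
\begin{equation}\label{eq:gain}
\frac{G(P)^2}{H(P)}+\frac{G(P')^2}{H(P')}-\frac{G(R)^2}{H(R)}
=\rho(P)^2\left(\frac1{H(P)}+\frac1{H(P')}\right),
\end{equation}
where $\rho(P)=G(P)-\bar wH(P)$ and $\bar w=G(R)/H(R)$. The set function $\rho$ is additive, and $\rho(R)=0$.

Trees have depth at most $d$. Each split that is made has positive gain, and has the largest gain available in its node. The root is split whenever a positive gain is available. Other nodes may be split or not according to any rule, so both level-wise and best-first growth are covered.

Fix a learning rate $\nu\in(0,1]$. The GradBDT adds $\nu G(R)/H(R)$ to the score in each terminal node $R$. The AdaBDT weights signal by $e^{-y}$ and background by $e^{y}$, and splits by the Gini index. For the exponential loss this index equals $(H-G^2/H)/4$, so it selects the same splits as Eq.~(\ref{eq:gain}). The AdaBDT then adds $\pm\alpha$ according to the weighted majority in each terminal node. Here $\alpha=\frac\nu2\ln\frac{1-\epsilon}{\epsilon}$, and $\epsilon$ is the weighted misclassification rate. Table~\ref{tab:methods} compares these methods with the method of Sec.~\ref{sec:KL}, which we call KLBDT.

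\begin{table}
\caption{\label{tab:methods}The methods, and the number of trees needed to reach $Z>1$ in the examples of Corollary~\ref{cor:gap}, for fixed $N_s$, $d$ and $\nu$.}
\begin{tabular}{llll}
\hline\hline
Method & Loss & Node split & Number of trees\\
\hline
AdaBDT & exponential & Gini index & $\Omega(\sqrt{N_b})$\\
GradBDT & exponential or squared & Eq.~(\ref{eq:gain}) & $\Omega(\sqrt{N_b})$\\
GradBDT & logistic & Eq.~(\ref{eq:gain}) & $\Omega(N_b)$\\
KLBDT & $\langle e^y\rangle^B-\langle y\rangle^S$ & loss reduction & $O(\ln N_b)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Number of trees in the Adaptive and Gradient BDT methods}\label{sec:standard}

Let $n=d+1$ and $0<\kappa\le\delta\le1/5$. \emph{Example I} has $n$ bulk types of event, labelled $1,\dots,n$, a clean type $0$, and a rare type $*$. Their probabilities are
\begin{equation}
B(0)=\kappa^2\:,\qquad B(*)=\kappa\:,\qquad B(j)=\frac{1-\kappa-\kappa^2}{n}\:,\qquad S(0)=\delta\:,
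\end{equation}
and $S=r_0B$ on all types other than $0$, where $r_0=(1-\delta)/(1-\kappa^2)$.

There are $d+3$ variables, each with values $\pm1$. The variable $u_j$ equals $-1$ exactly on type $j$, for $j=1,\dots,n$. The pair $(v_1,v_2)$ equals $(-1,-1)$ on type $*$. On every other type, and in both classes, it equals $(1,-1)$ or $(-1,1)$ with equal probability. Hence
\begin{equation}
\ln r=\ln\frac{\delta}{\kappa^2}-\left(\sum_{j=1}^n\frac{1-u_j}{2}-\frac{v_1+v_2}{2}\right)\ln\frac{\delta}{\kappa^2r_0}\:,
\end{equation}
and the problem is additive of size $O(d\ln(1/\kappa))$. Types $0$ and $*$ can be told apart only by using $v_1$ and $v_2$.

\begin{theorem}\label{thm:I}
Fix $d\ge1$ and $\nu\in(0,1]$. For every sufficiently small $\delta$ there is $c_0>0$ such that the following holds for all sufficiently small $\kappa$. On Example I, the AdaBDT, and the GradBDT with exponential or logistic loss, do not use $v_1$ or $v_2$ in their first $\lfloor c_0\kappa^{-\theta}\rfloor$ trees.
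\end{theorem}

The proof is in Appendix~\ref{app:I}, and its idea is as follows. A tree of depth $d$ cannot isolate types $0$ and $*$ from the bulk, so their common score is at most $\ln m+O(1)$ after $m$ trees. The gradient of the clean signal then stays at least of order $1/m$ and keeps attracting cuts on the $u_j$. The rare background cannot compete until $m$ is of order $\kappa^{-\theta}$. During this time the AdaBDT trees have misclassification rates within $O(\sqrt\delta)$ of $1/2$, so they are weak learners in the sense of Ref.~\cite{xia}.

One might hope to cure this with better leaf values, momentum or refitting. The next example shows the limits of that approach, and it also covers the squared loss. \emph{Example II} adds $M=\lfloor\delta/\eta\rfloor$ weak variables $z_1,\dots,z_M\in\{\pm1\}$ to Example I, where $0<\eta\le\delta$. Within each class they are independent of each other and of the remaining variables. Each has mean $\eta$ for signal and $-\eta$ for background. They add $2\artanh(\eta)\sum_iz_i$ to $\ln r$, which increases the size by at most $3\delta$.

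\begin{theorem}\label{thm:II}
Fix $d\ge1$ and one of the three losses. For every sufficiently small $\delta$ there are $c_0,C_0>0$ such that the following holds on Example II with $\eta=C_0\kappa^\theta$, for all sufficiently small $\kappa$. Let each tree be grown from the current score as in Sec.~\ref{sec:elements}. Let $y_m$ be any function of the variables used in the first $m$ trees such that $L(y_m)\le L(0)$. For the exponential loss, assume also that $y_m$ is calibrated, meaning that $e^{2t}=S(y_m=t)/B(y_m=t)$ for each of its values $t$. Then the first $\lfloor c_0\kappa^{-\theta}\rfloor$ trees do not use $v_1$ or $v_2$.
\end{theorem}

The proof is in Appendix~\ref{app:II}. The theorem applies to the GradBDT with squared loss, whose steps never increase $L$. For all three losses it also applies if, after each tree, the score is replaced by the exact minimizer of $L$ over all functions of the variables used so far.

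In either example, fixing all variables except $v_1$ and $v_2$ gives a set whose ratio of signal to background probability is at most $2\delta e^{3\delta}/\kappa\le1/\kappa$. By Eq.~(\ref{eq:Z}), every score that ignores $v_1$ and $v_2$ therefore satisfies
\begin{equation}\label{eq:blind}
Z^2(y)\le\frac{N_s^2}{\kappa N_b}\:,
\end{equation}
however it is transformed or binned.

\section{A BDT method with the Kullback--Leibler loss}\label{sec:KL}

We now use a loss whose gradient on a signal instance does not decay with the score:
\begin{equation}
K(y)=\langle e^y\rangle^B-\langle y\rangle^S\:.
\end{equation}
Write $\hS=e^yB$ for the reweighted background. The minimizer of $K$ is $\ln r$, and the excess loss is
\begin{equation}
D(y)=K(y)-K(\ln r)=\sum_{\vx}\left(S\ln\frac{S}{\hS}-S+\hS\right).
\end{equation}
Adding the best constant to $y$ makes $\hS$ a probability distribution. We then call $y$ normalized, and $D(y)$ is the Kullback--Leibler divergence of $S$ from $\hS$.

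The KLBDT starts from $y_0=0$. Given the normalized score $y_m$, the best value in a terminal node $R$ is $w(R)=\ln(S(R)/\hS(R))$. A tree with these values reduces $K$ by
\begin{equation}
\Gamma=\sum_{R}S(R)\ln\frac{S(R)}{\hS(R)}\:,
\end{equation}
where the sum is over terminal nodes. The root cut is chosen to maximize this reduction among two-node trees. Further splits are arbitrary and optional. If $\Gamma=0$, the score is left unchanged. Otherwise put $y'=y_m+\nu w$ and finish the step in one of two ways.
\begin{itemize}
\item \emph{Rescaling.} Take $y_{m+1}=\lambda y'+\mu$, with the real numbers $\lambda,\mu$ that minimize $K$. The minimum exists because $K$ is coercive. The score remains a sum of trees.
\item \emph{Rebinning.} Make a histogram of $y'$ with bin width $2\sqrt{\nu\Gamma}$, and set $y_{m+1}=\ln(S(\text{bin})/B(\text{bin}))$ in each bin. Among the translates of the grid, use one that minimizes $K(y_{m+1})$. The score is then computed by a chain of trees and look-up tables.
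\end{itemize}
Both choices give a normalized score, and neither needs to know $A$ or $g$.

We also consider a \emph{plain} version with no such step. Define the edge
\begin{equation}
\gamma_m=\max_h\sum_{\vx}(S-\hS)h\:,\qquad \hS=e^{y_m}B\:.
\end{equation}
The plain version adds $\gamma_mh$ for a maximizing stump $h$, and then adds the normalizing constant.

\begin{theorem}\label{thm:KL}
For the KLBDT with rescaling on an additive problem of size $A$, and for the KLBDT with rebinning on a monotone problem of size $A$,
\begin{equation}\label{eq:rate}
D(y_m)\le\frac{4A^2}{\nu m}\qquad(m\ge1)\:.
\end{equation}
For the plain version on an additive problem of size $A$, $D(y_m)\le(7A^6/m)^{1/5}$.
\end{theorem}

\begin{proof}
Write $D_m=D(y_m)$. We first show that
\begin{equation}\label{eq:edge}
D_m\le A\gamma_m\:.
\end{equation}
Adding the nonnegative divergence of $\hS$ from $S$ to $D_m$ gives
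\begin{equation}\label{eq:jeffreys}
D_m\le\sum_{\vx}(S-\hS)(\ln r-y_m)\:.
\end{equation}
With rescaling, the conditions for the minimum give $\sum(S-\hS)=\sum(S-\hS)y_m=0$. These also hold for $y_0$. The right side of Eq.~(\ref{eq:jeffreys}) is then $\sum(S-\hS)f\le A\gamma_m$.

With rebinning, $S$ and $\hS$ give the same mass to each level set of $y_m$. Thus $\sum(S-\hS)\psi(y_m)=0$ for every function $\psi$. Each value of $y_m$ lies between the extremes of $\ln r$, so we can choose $\psi$ with $g(\psi(y_m))=y_m$. Wherever $\ln r\ne y_m$, the three quantities $S-\hS$, $\ln r-y_m$ and $f-\psi(y_m)$ have the same sign. Moreover $|\ln r-y_m|\le|f-\psi(y_m)|$. Hence
\[
D_m\le\sum(S-\hS)(f-\psi(y_m))=\sum(S-\hS)f\le A\gamma_m\:.
\]

Next we bound the progress of one step. By Pinsker's inequality, the cut that attains $\gamma_m$ reduces $K$ by at least $\gamma_m^2/2$. The root cut does at least as well, and further splits cannot lower $\Gamma$. So $\Gamma\ge\gamma_m^2/2$. By convexity $D(y')\le D_m-\nu\Gamma$, and rescaling can only lower this value.

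For rebinning we use Hoeffding's lemma. If $y$ is normalized and $\xi(\vx)$ takes values in an interval of length $\Delta$, then
\begin{equation}\label{eq:hoeffding}
\min_\mu K(y+\xi+\mu)-K(y)=\ln\langle e^\xi\rangle^{\hS}-\langle\xi\rangle^S\le\frac{\Delta^2}{8}-\sum(S-\hS)\xi\:.
\end{equation}
Apply this to the normalized version of $y'$, with $\xi$ the displacement to the center of a bin of width $\Delta$. Under a uniformly random translation of the grid, $\xi(\vx)$ has mean zero for each $\vx$. Some translation therefore costs at most $\Delta^2/8=\nu\Gamma/2$. The score $y_{m+1}$ minimizes $K$ among functions of the bin, so it does at least as well.

In both cases,
\[
D_{m+1}\le D_m-\frac{\nu\gamma_m^2}{4}\le D_m-\frac{\nu D_m^2}{4A^2}\:.
\]
As long as $D_m$ is positive, $1/D_m$ increases by at least $\nu/(4A^2)$ per step. This proves Eq.~(\ref{eq:rate}). The plain version is treated in Appendix~\ref{app:plain}.
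\end{proof}

The bound for the plain version shows that the polynomial dependence on $A$ comes from the loss. Rescaling only improves the polynomial.

\section{From the loss function to the statistical significance}\label{sec:sig}

The usefulness of $D$ is that it measures an error in the model of the signal only. A score $y$ is exactly optimal for the signal $\hS$ against the true background $B$. The error is therefore multiplied by $N_s$, and never by $N_b$.

\begin{theorem}\label{thm:sig}
Let $y$ be any score and $N_s,N_b>0$. Let $p=\max_{\vx}N_sS/(N_sS+N_bB)\le1$ be the largest purity.
\begin{enumerate}
\item[(i)] $Z_*^2-Z^2(y)\le2pN_sD(y)$.
\item[(ii)] At every background efficiency, a cut on $y$ (randomized at the threshold) has a signal efficiency within $\sqrt{2D(y)}$ of that of the best selection.
\item[(iii)] Let the counts at the different $\vx$ be independent Poisson variables. Under the alternative their means are $N_sS+N_bB$. Under the null hypothesis their means are $\beta N_bB$, where $\beta(\vx)$ is an unknown function with values in a given interval. Every test can be replaced by a randomized test of the same level that uses only the histogram of $y$ and loses at most $\sqrt{pN_sD(y)/2}$ in power.
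\end{enumerate}
\end{theorem}

\begin{proof}
On the set $y=t$, let $\tilde r=S(y=t)/B(y=t)$, and put $\tilde S=\tilde rB$. The score $\ln\tilde r$ minimizes $K$ among functions of $y$, so $D(\ln\tilde r)\le D(y)$.

(i) Put $\tau=N_sr/N_b$ and $\tilde\tau=N_s\tilde r/N_b$. Since $\langle\tau-\tilde\tau\rangle^B=0$,
\begin{align}
\tfrac12\big(Z_*^2-Z^2(y)\big)&=N_b\Big\langle(1+\tau)\ln\frac{1+\tau}{1+\tilde\tau}\Big\rangle^B
=N_b\Big\langle\int_{\tilde\tau}^{\tau}\frac{\tau-t}{1+t}\,dt\Big\rangle^B,\label{eq:deficit}\\
N_sD(\ln\tilde r)&=N_b\Big\langle\tau\ln\frac{\tau}{\tilde\tau}\Big\rangle^B
=N_b\Big\langle\int_{\tilde\tau}^{\tau}\frac{\tau-t}{t}\,dt\Big\rangle^B.
\end{align}
Both oriented integrals are nonnegative. The ratio of the integrands is $t/(1+t)\le p$, because $\tilde\tau\le\max\tau$.

(ii) Normalize $y$, which does not increase $D$. Let $\phi(\vx)\in[0,1]$ be any selection, and let $\hat\phi$ be the cut on $y$ with the same background efficiency. The Neyman--Pearson lemma for the pair $(\hS,B)$ gives $\sum\hS(\phi-\hat\phi)\le0$. By Pinsker's inequality,
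\[
\sum S(\phi-\hat\phi)\le\sum|S-\hS|\le\sqrt{2D(y)}\:.
\]

(iii) Replace each observed event by an independent draw from $B$ conditioned on its score, and apply the given test. The new counts are again independent Poisson variables. Under the null hypothesis, $\beta$ is replaced by its conditional average, which lies in the same interval. So the level is preserved. Under the alternative, $S$ is replaced by $\tilde S$. The Kullback--Leibler divergence between the two resulting Poisson laws is the quantity in Eq.~(\ref{eq:deficit}), which is at most $pN_sD(y)$. Pinsker's inequality completes the proof.
\end{proof}

Part (iii) does not rely on the asymptotic formula~(\ref{eq:Z}), and it holds at any level, including $5\sigma$. In the two cases covered by Eq.~(\ref{eq:rate}), part (i) gives
\begin{equation}\label{eq:main}
Z^2(y_m)\ge Z_*^2-\frac{8N_sA^2}{\nu m}\qquad\text{for all }N_s,N_b\:.
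\end{equation}
A single training thus serves all yields. By the rounding argument after Eq.~(\ref{eq:hoeffding}), a suitably placed final histogram of bin width $\Delta$ adds at most $N_s\Delta^2/4$ to the error term.

\begin{corollary}\label{cor:gap}
Fix $N_s\ge1$, $d$, $\nu$, and either the AdaBDT or the GradBDT with one of the three losses. There are $\delta,c_0,C>0$ with the following property. For every large $N_b$ there is an additive problem of size at most $C\ln N_b$, with $Z_*^2\ge\delta N_s\ln N_b$, on which
\begin{itemize}
\item the chosen method has $Z(y_m)\le1$ for all $m\le c_0(N_b/N_s^2)^\theta$;
\item the KLBDT with rescaling or rebinning, at the same depth and learning rate, has $Z^2(y_m)\ge Z_*^2/2$ for all $m\ge C\ln N_b$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\kappa=N_s^2/N_b$ in Example I, or in Example II for the squared loss. The first claim follows from Theorems~\ref{thm:I} and~\ref{thm:II} and Eq.~(\ref{eq:blind}). Type $0$ alone gives $Z_*^2\ge2\delta N_s(\ln(\delta N_b/N_s^3)-1)$, which is at least $\delta N_s\ln N_b$ for large $N_b$. The second claim now follows from Eq.~(\ref{eq:main}) with $A=O(\ln N_b)$.
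\end{proof}

\section{A limit for general greedy methods}\label{sec:limit}

Could another loss, or splitting directly on the significance, improve Eq.~(\ref{eq:main})? Consider variables with values $\pm1$. We call a method \emph{greedy} if it chooses cuts one at a time, its score depends only on the variables already cut on, and each cut uses a variable $x_j$ that maximizes
\begin{equation}\label{eq:greedy}
\Psi(V_+)+\Psi(V_-)\:,\qquad V_\pm=\langle W^S1_{x_j=\pm1}\rangle^S+\langle W^B1_{x_j=\pm1}\rangle^B\:.
\end{equation}
Here $\Psi$ is convex, and $W^S,W^B$ are vector-valued functions of the variables already used. They may include the indicator of a node. All three may change arbitrarily from cut to cut. Ties go to the variable listed first. This covers the Gini index, the entropy, Eq.~(\ref{eq:gain}), the criterion of Sec.~\ref{sec:KL}, and the squared significance~(\ref{eq:Z}).

\begin{theorem}\label{thm:limit}
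Let $0<\delta\le1/8$, $Q=N_b/N_s\ge\delta^{-3}$, $\Lambda=\ln(2Q)$ and $A\ge2\Lambda$. There is an additive problem of size $A$ with $Z_*^2\ge\frac34\delta N_s$ on which every greedy method has $Z^2\le\frac16\delta N_s$ as long as it has made at most $A^2/(30\delta\Lambda)$ cuts.
\end{theorem}

\begin{proof}
Put $n=\lfloor A/(2\Lambda)\rfloor\ge A/(4\Lambda)$. An event is special with probability $\delta$ for signal and $\delta/Q$ for background. The vector $(v_1,\dots,v_{2n})$ is uniform on the sign vectors with sum $2$ for special events, and on those with sum $0$ otherwise. Up to a constant, it contributes $\frac12\ln\frac{Q-\delta}{1-\delta}\sum_jv_j$ to $\ln r$. This has size at most $n\Lambda\le A/2$. Each $v_j$ has mean $\delta/n$ for signal and $\delta/(nQ)$ for background.

Ahead of these variables we list $M=\lfloor An/(6\delta)\rfloor$ variables $z_i$. Within each class they are independent of each other and of the $v_j$. Their means are $\eta=2\delta/n$ for signal and $\eta/Q$ for background. Each has a coefficient in $\ln r$ between $0$ and $\artanh\eta\le3\delta/n$. The total size is thus at most $A$. Also
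\[
M\ge\frac{A^2}{24\delta\Lambda}-1\ge\frac{A^2}{30\delta\Lambda}\:.
\]

Suppose that only $z$ variables have been used, and that one of them is still unused. There are vectors $V,U$ such that $V_\pm=V\pm U$ for each $v_j$, while $V_\pm=V\pm2U$ for the unused $z_i$. The function $t\mapsto\Psi(V+tU)+\Psi(V-tU)$ is even and convex, hence nondecreasing on $[0,2]$. So no $v_j$ is chosen. By induction, the first $M$ cuts use only $z$ variables.

For one $z$ variable, $\sum S^2/B=1+(\eta-\eta/Q)^2/(1-\eta^2/Q^2)\le1+\eta^2$. Moreover $M\eta^2\le2A\delta/(3n)\le\Lambda/3$. By Eq.~(\ref{eq:Z}), every function of the $z$ variables has
\[
Z^2\le\frac{N_s}{Q}(1+\eta^2)^M\le2^{1/3}N_sQ^{-2/3}\le2^{1/3}\delta^2N_s\le\frac{\delta N_s}{6}\:.
\]
The special events have expected signal and background yields both equal to $\delta N_s$. Hence $Z_*^2\ge2(2\ln2-1)\delta N_s\ge\frac34\delta N_s$.
\end{proof}

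With stumps and $\nu=1$, Eq.~(\ref{eq:main}) gives $Z_*^2-Z^2\le\delta N_s/2$ after $\lceil16A^2/\delta\rceil$ cuts. In the range of Theorem~\ref{thm:limit}, this number is optimal among greedy methods up to a factor $O(\ln(N_b/N_s))$.

\section{Summary}\label{sec:summary}

We have bounded the number of trees needed to approach the optimal significance when the log-likelihood ratio is a sum of stumps of total weight $A$. At any fixed depth and learning rate, the AdaBDT and the GradBDT with the three usual losses can need a number of trees exponential in $A$, which in our examples is a power of $N_b$. With the Kullback--Leibler loss and rescaling, $m$ trees come within $8N_sA^2/(\nu m)$ of $Z_*^2$ for every $N_b$. Rebinning extends this to monotone problems. In the range of Theorem~\ref{thm:limit}, greedy methods cannot improve the worst-case number of cuts by more than a logarithmic factor.

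The lower bounds are worst-case statements, and do not say how often such problems arise in practice. Theorems~\ref{thm:I} and~\ref{thm:II} assume equal class normalization. This assumption matters, because the logistic loss turns into $K$, up to shifts, when the background weight tends to infinity~\cite{owen}. Finally, all results concern training on exact distributions. The fluctuations of a finite simulated sample are not treated.

\appendix

\section{Proof of Theorem~\ref{thm:I}}\label{app:I}

The constants $c,C>0$ may change from line to line. They depend only on $d$ and $\nu$, and not on $\delta$ or $\kappa$. Both losses satisfy
\begin{equation}
0<\ell''(t)\le-\ell'(t)\le\min\{\ell(t),e^{-t}\}\:,\qquad|\ell'''|\le\ell''\:,\qquad\frac{\ell'(-t)}{\ell'(t)}=e^{t/\theta}\:.
\end{equation}

Call a score \emph{admissible} if it depends only on the $u_j$ and has $L(y)\le L(0)$. Such a score has a single value $t$ on $T=\{0,*\}$. Put
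\[
a=-S(T)\ell'(t)\:,\qquad q=-B(T)\ell'(-t)\:.
\]
Then
\begin{equation}\label{eq:top}
G(T)=a-q\:,\qquad H(T)\le a+q\:,\qquad a\le e^{-t}\:,\qquad\frac qa\le\frac{2\kappa}{\delta}e^{t/\theta}\:.
\end{equation}

A bulk type $j$ with score $s$ has loss $B(j)(r_0\ell(s)+\ell(-s))$. This is minimized at $s=\theta\ln r_0=O(\delta)$. Let $E$ be the total bulk loss minus its minimum. At $y=0$, the sum of $E$ and the loss on $T$ is at most $C\delta$. The same then holds for every admissible score, so $E+a+q\le C\delta$.

On $[-1,1]$ each bulk loss has a second derivative between $c$ and $C$. For small $\delta$, convexity therefore confines all bulk scores to this interval, and
\begin{equation}\label{eq:bulk}
c\le H(j)\le C\:,\qquad cE\le\sum_{j=1}^nG(j)^2\le CE\:.
\end{equation}
Let $R$ be a union of one or more bulk types, with or without $T$. For small $\delta$ it follows that
\begin{equation}\label{eq:node}
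H(R)\ge c\:,\qquad\frac{|G(R)|}{H(R)}\le C\big(\sqrt E+|a-q|\big)\le C\sqrt\delta\le\frac14\:.
\end{equation}

\emph{Step 1: the choice of cuts.} We claim that there is a constant $\varepsilon\in(0,1/5]$ with the following property. If $y$ is admissible, $q\le\varepsilon a$ and $\kappa\le\varepsilon\delta$, then the next tree uses only the $u_j$.

We argue down the tree. A cut on $u_j$ splits off type $j$. A node of depth less than $d$ that is produced by such cuts is therefore a single bulk type, or the union of $T$ with at least two bulk types. In a single bulk type, a cut on $v_i$ gives two identical halves and has zero gain. So that node is not split.

In a node $R$ of the second kind, $|\bar w|\le1/4$ by Eq.~(\ref{eq:node}). Hence
\[
\rho(T)\ge a-q-\tfrac14(a+q)\ge\tfrac12a\:.
\]
Since $\rho(R)=0$, some bulk type $j$ in $R$ has $|\rho(j)|\ge a/(2n)$. By Eqs.~(\ref{eq:gain}) and~(\ref{eq:bulk}), the cut on $u_j$ has gain at least $ca^2$.

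The set $P=R\cap\{v_i=1\}$ contains none of type $*$ and exactly half of every other type in $R$. Thus $\rho(P)=-\rho(*)/2$. Since $S(*)/S(T)\le\kappa/\delta$,
\[
|\rho(*)|\le\tfrac54\big(q+a\kappa/\delta\big)\le3\varepsilon a\:.
\]
Both sides of this cut have $H\ge c$, so its gain is at most $C\varepsilon^2a^2$. For small $\varepsilon$ this is less than $ca^2$, which proves the claim.

\emph{Step 2: the effect of one tree.} Keep the assumptions of Step 1. The root is split, and every terminal node contains a bulk type because $n=d+1$. Let $F=\sum_RG(R)^2/H(R)$, summed over terminal nodes. All gains are nonnegative, and the root cut is at least as good as the cut on any $u_j$. Hence $F\ge\max_jG(j)^2/H(j)\ge cE$.

Let $\sigma$ be the largest absolute change of the score. We show that the new score $y^+$ satisfies
\begin{equation}\label{eq:step}
\sigma\le C(\sqrt E+a)\:,\qquad L(y^+)\le L(y)-cF\:.
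\end{equation}
For the GradBDT, the first bound is Eq.~(\ref{eq:node}). The step in a node is at most $1/4$. Since $|\ell'''|\le\ell''$, the second derivative along the step is at most $e^{1/4}H\le\frac43H$. The loss in that node thus falls by at least $(\nu-\frac23\nu^2)G^2/H\ge\frac\nu3G^2/H$.

For the AdaBDT, put $\gamma=1-2\epsilon=\sum_R|G(R)|/L$, where $L=\sum_RH(R)\le2$. Equation~(\ref{eq:node}) gives $\gamma\le\min\{1/4,C(\sqrt E+a)\}$, and $\sigma=\nu\artanh\gamma\le2\gamma$. A step with $\nu=1$ multiplies $L$ by $\sqrt{1-\gamma^2}$. By convexity, the actual step lowers $L$ by at least
\[
\frac{\nu L\gamma^2}{2}\ge\frac\nu4\sum_RG(R)^2\ge cF\:.
\]
This proves Eq.~(\ref{eq:step}). In particular, $y^+$ is admissible.

The loss on $T$ is convex in $t$, with slope $q-a$ of modulus at most $a$. It therefore falls by at most $a\sigma$. So the new bulk excess satisfies $E^+\le(1-c)E+Ca(\sqrt E+a)$. Absorbing the cross term and taking square roots, we obtain, with new constants,
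\begin{equation}\label{eq:rec}
\sqrt{E^+}\le(1-c)\sqrt E+Ca\:.
\end{equation}

\emph{Step 3: induction over the trees.} Let $m_0=\lfloor c_0\kappa^{-\theta}\rfloor$, and take $\kappa$ so small that $m_0\ge1$ and $\kappa\le\varepsilon\delta$. We attach the index $i$ to quantities that belong to $y_i$. Let $m\le m_0$, and suppose that $q_i\le\varepsilon a_i$ for all $i<m$. By Steps 1 and 2, the scores $y_0,\dots,y_m$ are admissible.

Let $k\le m$ be the last index with $t_k\le\ln m_0$. It exists because $t_0=0$. For $k<i\le m$, Eq.~(\ref{eq:top}) gives $a_i\le1/m_0$. Thus $\sum_{i=k}^{m-1}a_i\le C$. Summing Eq.~(\ref{eq:rec}) gives
\[
c\sum_{i=k}^{m-1}\sqrt{E_i}\le\sqrt{E_k}+C\sum_{i=k}^{m-1}a_i\le C\:.
\]
By Eq.~(\ref{eq:step}), $t_m\le t_k+\sum_{i=k}^{m-1}\sigma_i\le\ln m_0+C$. Finally, Eq.~(\ref{eq:top}) gives
\[
\frac{q_m}{a_m}\le\frac{2\kappa}{\delta}\big(e^Cm_0\big)^{1/\theta}\le\frac2\delta\big(e^Cc_0\big)^{1/\theta}\le\varepsilon
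\]
for small enough $c_0$. This closes the induction. Step 1 therefore applies to each of the first $m_0$ trees. \qed

\section{Proof of Theorem~\ref{thm:II}}\label{app:II}

Here $c$ and $C$ depend only on $d$. Suppose that $v_1$ and $v_2$ have not yet been used, and that some $z_i$ is also unused. Let $y$ be the current score, and let $R$ be a node of depth less than $d$. If $R$ contains no event of type $*$, a cut on $v_1$ or $v_2$ has zero gain. Otherwise $R$ contains the intersection of a bulk type with fewer than $d$ conditions on the $z$ variables. This part of $R$ has background probability at least $c$, and $r\ge1/2$ on it for small $\delta$.

Write $\rho=\rho^S+\rho^B$ for the contributions of the two classes, so that $\rho^B(R)=-\rho^S(R)$. We claim that the bulk part of $R$ has $H\ge c$, and that
\begin{equation}\label{eq:IIbounds}
H(R)\le C\:,\qquad|\bar w|\le C\:,\qquad\rho^S(R)\ge c\:.
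\end{equation}

For the exponential and logistic losses, $\ell(y)+\ell(-y)\ge|y|$ and $L(y)\le2$. By Markov's inequality, $|y|\le C$ on a portion of the bulk part of $R$ with background probability at least $c$. Write $G(R)=G^S-G^B$ and $H(R)=H^S+H^B$, with all four terms positive. That portion contributes at least $c$ to each term, and each term is at most $L(y)\le2$. The claim follows from
\[
\rho^S(R)=\frac{G^SH^B+G^BH^S}{H(R)}\:.
\]

For the squared loss, $H=S+B$. The condition $L(y)\le1$ gives $\sum(S+B)y^2\le C$, and hence $|\bar w|\le C$. We also have $\sum|S-B|\le C\delta$, because $r=1+O(\delta)$ outside type $0$. By the Cauchy--Schwarz inequality,
\[
2\rho^S(R)=\rho^S(R)-\rho^B(R)=H(R)-\sum_{\vx\in R}(S-B)(y+\bar w)\ge c-C\sqrt\delta\:.
\]
This proves the claim for small $\delta$.

The unused variable $z_i$ is independent of $y$ and $1_R$ within each class. Hence
\[
\rho(R\cap\{z_i=1\})=\frac{1+\eta}2\rho^S(R)+\frac{1-\eta}2\rho^B(R)=\eta\,\rho^S(R)\:.
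\]
By Eqs.~(\ref{eq:gain}) and~(\ref{eq:IIbounds}), the cut on $z_i$ has gain at least $c\eta^2$.

As in Appendix~\ref{app:I}, a cut on $v_1$ or $v_2$ has gain at most $C\rho(R\cap*)^2$. Let
\[
\omega=\sum_{\vx\in*}\big(S|\ell'(y)|+B|\ell'(-y)|\big)
\]
be the total gradient weight of the rare type. For the logistic loss, $|\ell'|\le1$ and $\omega\le2\kappa$. For the other two losses, consider $\langle\ell'(y)^2\rangle^S+\langle\ell'(-y)^2\rangle^B$. It equals $2L(y)\le2$ for the squared loss, and it equals $2$ for a calibrated score with the exponential loss. The Cauchy--Schwarz inequality then gives $\omega\le2\sqrt\kappa$.

In all cases $\omega\le2\kappa^\theta$ and $H(*)\le2\kappa^\theta$. Hence $|\rho(R\cap*)|\le C\kappa^\theta$, and the gain is at most $C\kappa^{2\theta}$. For large $C_0$ this is less than $c\eta^2$, so neither $v_1$ nor $v_2$ is chosen.

Each tree makes fewer than $2^d$ cuts. An unused $z_i$ is therefore available throughout the first $\lfloor M/2^d\rfloor$ trees. Since $M=\lfloor\delta\kappa^{-\theta}/C_0\rfloor$, the theorem follows. \qed

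\section{The plain version of the KLBDT}\label{app:plain}

We adapt the argument used for AdaBoost in Ref.~\cite{mrs}. Put $A_m=A+\sum_{i<m}\gamma_i$. Up to a constant, $\ln r-y_m$ is a sum of stumps of total absolute weight at most $A_m$. Equation~(\ref{eq:jeffreys}) thus gives $D_m\le A_m\gamma_m$. In particular $D_0\le2A$.

Assume $D_m>0$ and let $x=\gamma_m/A_m$. Equation~(\ref{eq:hoeffding}) with $\xi=\gamma_mh$ gives
\[
D_{m+1}\le D_m-\gamma_m^2/2\le D_m(1-x/2)\le D_me^{-x/2}\:.
\]
Since $A_{m+1}=A_m(1+x)\le A_me^x$, the product $A_mD_m^2$ does not increase. Hence $\gamma_m\ge D_m/A_m\ge D_m^3/(AD_0^2)$, and
\[
D_{m+1}\le D_m-\frac{D_m^6}{2A^2D_0^4}\le D_m-\frac{D_m^6}{32A^6}\:.
\]
By convexity of $t^{-5}$, the quantity $D_m^{-5}$ increases by at least $5/(32A^6)$ per step. Therefore $D_m^5\le32A^6/(5m)\le7A^6/m$. \qed

\end{document}
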